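# When Is $\ell_\infty$ Estimation Easier than $\ell_2$ Estimation in Sparse Linear Regression?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step selection procedures ask their initial estimator for accuracy in $\ell_\infty$ only. We determine when this is a weaker demand than accuracy in $\ell_2$, for fixed designs under the restricted eigenvalue condition. At sublinear sparsity it is not. The worst-case minimax $\ell_\infty$ rate equals the $\ell_2$ rate $\sigma\sqrt{s\log(p/s)/n}$, far beyond the usual range $s<\sqrt p$ of such lower bounds. For $p=O(n)$ this holds up to $s=p/\log\cdots\log p$, with any fixed number of logarithms. At linear sparsity the answer reverses: every such design admits a uniformly $\ell_\infty$-consistent estimator when the noise level is known, even if $p>n$ and the $\ell_2$ risk does not vanish. For Gaussian designs with $p/n$ bounded away from one, the optimal rate in this regime is $\exp\{-(\log^*n)^{1+o(1)}\}$, which tends to zero more slowly than the reciprocal of every iterated logarithm.

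## I. Introduction

Suppose that we observe
$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I), \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ is fixed and $\beta^*$ has at most $s$ nonzero entries. Zhang, Jeng and Liu (2008) gave conditions under which the nonnegative Garrote, the adaptive Lasso and hard-thresholding turn an $\ell_\infty$-consistent initial estimator into a consistent selector. For the Lasso they obtain the required accuracy by bounding the $\ell_\infty$ error by the $\ell_2$ error. For Ridge regression they argue directly, and their Corollary 3.2 shows that it can be $\ell_\infty$-consistent without being $\ell_2$-consistent.

That example has an orthogonal design with $p<n$. When $p\ge 2n$, the matrix taking $\beta^*$ to the mean of the Ridge estimator has trace at most $p/2$, so some coefficient is at least halved even when it is the only nonzero one. This leaves a question. *Under the conditions that make $\ell_2$ estimation possible, can any initial estimator improve on the bound $\|\cdot\|_\infty\le\|\cdot\|_2$?*

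To make this precise, put
$$R_q(X)=\inf_{\widehat\beta}\sup_{\|\beta^*\|_0\le s}\big(E\|\widehat\beta-\beta^*\|_q^2\big)^{1/2},\qquad q\in\{2,\infty\}.$$
For normalized designs satisfying the restricted eigenvalue condition of Bickel et al. (2009),
$$R_2(X)\asymp\sigma\sqrt{s\log(ep/s)/n} \tag{1.2}$$
(Raskutti et al., 2011; Candès and Davenport, 2013).

Much less is known about $R_\infty$. Lounici (2008) obtained the rate $\sigma\sqrt{\log p/n}$ under a coherence condition that forces $s=O(\sqrt n)$ when $p\ge2n$. Debiasing (Zhang and Zhang, 2014) leaves a remainder of order $s\log p/n$ on suitable designs. Cai and Guo (2017) showed that this remainder is necessary for random designs with unknown covariance when $s\le p^\gamma$, $\gamma<1/2$. Celentano and Montanari (2021) pointed out the lack of sharp lower bounds for larger $s$. They also noted that one coordinate of the Lasso can err by the full amount (1.2), and they obtained consistency at linear sparsity using additional information on the covariate distribution.

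The closest work is Chen et al. (2026). For Gaussian designs they show that about $s\log p$ observations give the noise-level $\ell_\infty$ error if signal and noise are independent of $X$, while order $s^2$ are needed if both may depend on $X$. The risk $R_\infty(X)$ corresponds to their intermediate, partially adaptive model, which they treat only with additional adaptive measurements.

In Section 2 we construct sparse perturbations that conceal a large coefficient from every test. They show that $R_\infty$ can be of the same order as $R_2$ at sublinear sparsity. In Section 3 we show that $R_\infty=o(R_2)$ on every admissible design at linear sparsity. For Gaussian designs in the latter regime, the two sections give
$$\exp(-C\log^*n\,\log\log^*n)\ \le\ R_\infty(X)/\sigma\ \le\ C\exp(-c\log^*n). \tag{1.3}$$
Here $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

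## II. Limits on Initial Estimators

We write $\|\cdot\|$ for the Euclidean and operator norms, $\log^{(m)}$ for the $m$-fold logarithm, and $z,\zeta$ for independent standard Gaussian vectors. Distances between laws are in total variation.

**Assumption 1** *The columns of $X$ have norm at most $\sqrt n$, and $\|Xh\|\ge\kappa\sqrt n\,\|h\|$ whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$ for some $S$ with $|S|\le s$.*

We will use the following standard consequence of Maurey's sampling argument (see Oliveira, 2013).

**Lemma 2.1.** *If the columns of $A$ have norm at most $K$ and $\|Ah\|\ge\kappa\|h\|$ for all $r$-sparse $h$, then $\kappa^2\|h\|^2\le\|Ah\|^2+K^2\|h\|_1^2/r$ for all $h$.*

Say that $X$ *conceals* $\rho$ if, for every test of $\beta_1^*=0$ against $\beta_1^*=\rho$, the two worst-case error probabilities over $s$-sparse vectors sum to at least $1/2$. Thresholding an estimator at $\rho/2$ shows that then $R_\infty(X)\ge\rho/4$.

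### A. Masking a Vector by a Sparse Perturbation

We begin with a random perturbation that usually leaves a small number unchanged, yet nearly erases it once noise is added. Matching characteristic functions near the origin is a device from null distribution estimation (Cai and Jin, 2010). Let $\gamma_\tau$ be the $N(0,\tau^2)$ law.

**Lemma 2.2.** *There is an absolute $c_0\in(0,1)$ such that, for each $\delta\in(0,1/2]$, there are probability measures $\pi_m$, $m\in\mathbb R$, with mean zero and fourth moment at most one, satisfying*

*(a) $\pi_m(\{m\})\ge1-\delta$ if $|m|\le c_0\delta$;*

*(b) $\pi_m*\gamma_\tau\ge(1-e^{-\tau^2/5})\,\pi_0*\gamma_\tau$ for all $m$ and all $\tau\ge1$.*

If each coordinate has its own noise, (b) gives the classical comparison with an erasure channel (see Polyanskiy and Wu, 2017). In regression many coordinates share the same noise. The next lemma shows that only the coordinates that are not erased use any of it up.

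Call a matrix $G$ with $q$ columns *$\alpha$-weak* if every submatrix formed by at most $\lceil e^{-1/\alpha}q\rceil$ of its columns has norm at most $\alpha$.

**Lemma 2.3.** *Let $G$ be $\alpha$-weak with $\alpha\le1/100$. There are a random set $R$ with $|R|<e^{-1/\alpha}q$ and Markov kernels $\Gamma_R$ with the following property. For every $m\in\mathbb R^q$, if $\xi_j\sim\pi_{m_j}$ independently, then the law of $G\xi+z$ is within $\alpha$ of $E\,\Gamma_R(m_R,\cdot)$.*

We iterate this lemma, using the null space of the design to spread each perturbation over all coordinates. Call a matrix $H$ with $q$ columns *$K$-diffuse* if all its submatrices satisfy
$$\|H_{I,J}\|\le K\big(\max(|I|,|J|)/q\big)^{1/4}.$$

**Proposition 2.4.** *(Masking) For each $K\ge1$ there is $\alpha_0\in(0,1/100]$ such that the following holds. Let $B$ have $q\ge(2K)^4$ columns, and suppose that $BH=B$ for a $K$-diffuse $H$. Take $\alpha\le\alpha_0$, $\varepsilon\in(0,1)$ and an integer*
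$$k\ge3+\big(\log^*q-\log^*(1/\alpha)\big)_+,$$
*and set $\vartheta=c_0\varepsilon^2/(20Kk^2)$. To every $v\in\mathbb R^q$ one can assign random vectors $b,\xi$ with $B(v+b)=B\xi$ such that*

*(a) $P(b_1\ne0)\le\varepsilon$, and if $\|v\|\le\vartheta^k\sqrt q$ then also $E\|b\|_0\le\varepsilon q$;*

*(b) $E\langle w,\xi\rangle^4\le3\|w\|^4$ for all $w$;*

*(c) for every $\alpha$-weak $G$, the law of $G\xi+z$ is within $2\alpha$ of a law that does not depend on $v$.*

Gaussian matrices have the required structure.

**Lemma 2.5.** *Fix $c\in(0,1)$. Let $B\in\mathbb R^{d\times q}$ have independent $N(0,\Sigma/d)$ rows, where $(1+c)d\le q\le d/c$ and the eigenvalues of $\Sigma$ lie in $[c,1/c]$. There is $K=K(c)$ such that, with probability tending to one, $B$ is $K$-diffuse, $B$ has a right inverse $B^+$ of norm at most $K$, and $BH=B$ for a $K$-diffuse $H$.*

### B. Sublinear Sparsity

**Theorem 2.6.** *(No Gain over $\ell_2$) There are absolute constants $\kappa_0,C_0>0$ such that the following holds. Let $s\to\infty$ and $n\ge C_0s\log(ep/s)$. Assume that either*

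*(i) $p/s\ge\log^{(m)}s$ and $n\ge s(p/s)^\gamma$, for fixed $m$ and $\gamma\in(0,1]$; or*

*(ii) $p\ge s^3$.*

*Then, for all large $s$, some design satisfying Assumption 1 with $\kappa=\kappa_0$ conceals a value*
$$\rho\ge c\,\sigma\sqrt{s\log(ep/s)/n},$$
*where $c>0$ depends only on $m$ and $\gamma$. For this design $R_\infty(X)\asymp R_2(X)$.*

Case (ii) follows from the usual second moment method (Ingster et al., 2010) and is included for completeness. The new case is (i). Given $n\ge C_0s\log(ep/s)$, the two cases cover every $s\le\min(n,p)^{1-c}$. When $p=O(n)$ they cover every $s\le p/\log^{(m)}p$. In all these regimes, the passage from $\ell_2$ to $\ell_\infty$ used by Zhang et al. (2008) cannot be improved by any estimator under Assumption 1.

### C. Gaussian Designs

At linear sparsity the same construction applies to typical designs.

**Theorem 2.7.** *(Gaussian Design) Fix $c\in(0,1)$. Let $X$ have independent $N(0,\Sigma)$ rows, with the eigenvalues of $\Sigma$ in $[c,1/c]$. Suppose that $(1+c)n\le p\le n/c$ and $cn\le s\le p$. With probability tending to one, $X$ conceals a value*
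$$\rho\ge\sigma\exp(-C\log^*n\,\log\log^*n),$$
*where $C$ depends only on $c$.*

This exceeds $\sigma/\log^{(m)}n$ for every fixed $m$ and all large $n$, and it holds even when $\sigma$ and $\Sigma$ are known. The unfavorable vectors in both theorems depend on $X$ and are not required to satisfy a minimum signal condition. There is therefore no conflict with selection results that bound all nonzero coefficients from below.

## III. An Initial Estimator for Linear Sparsity

Put $A=X/\sqrt n$, $b=\sqrt n\beta^*/\sigma$ and $\theta=Ab$, so that $y=Y/\sigma$ has law $N(\theta,I)$. If $\theta$ were available, we could repeat a two-step procedure, namely Ridge regression on the residuals followed by soft-thresholding:
$$b^{i+1}=\mathsf{soft}_{\lambda}\big(b^i+(A^TA+I)^{-1}A^T(\theta-Ab^i)\big). \tag{3.1}$$
Restarting with smaller thresholds gives geometric convergence, an idea used in sparse recovery by Roulet et al. (2020).

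**Lemma 3.1.** *Suppose that Assumption 1 holds and $p\le Ks$. There is $N=N(\kappa,K)$ such that, if $\|b^0-b\|\le r$ and $\lambda=r/\sqrt{Np}$, then $\|b^N-b\|\le r/2$.*

Substituting $y$ for $\theta$ may create a bias of Euclidean norm comparable to $\sqrt p$, and nothing prevents it from concentrating on one coordinate. Instead we estimate the noiseless iterates with small bias, at the price of a large but dimension-free variance in each coordinate. Write $P_vG(\theta)=EG(\theta+\sqrt v z)$.

**Lemma 3.2.** *Let $G:\mathbb R^n\to\mathbb R^p$ be $L$-Lipschitz, let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $v\ge1$ and $\eta\in(0,1)$. There is an $L'$-Lipschitz map $G'$ such that*
$$|P_vG'_j(\theta)-\phi(P_{4v}G_j(\theta))|\le4\eta\quad\text{for all }j\text{ and }\theta,$$
*and $\log^*L'\le C+\log^*\max(L,v,1/\eta)$ with $C$ absolute.*

The proof combines polynomial approximation of nonsmooth functionals (Lepski et al., 1999) with extrapolation in the noise level (Cook and Stefanski, 1994). Hypercontractivity makes the extrapolation independent of the dimension.

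**Theorem 3.3.** *(Linear Sparsity) Suppose that Assumption 1 holds, $p\le Ks$, and $\sigma$ is known. There is an estimator $\widehat\beta$ with*
$$\sup_{\|\beta^*\|_0\le s}\big(E\|\widehat\beta-\beta^*\|_\infty^2\big)^{1/2}\le\delta_n:=C\sigma\sqrt{s/n}\,\exp(-c\log^*s), \tag{3.2}$$
*where $c,C>0$ depend only on $\kappa$ and $K$.*

No coherence, irrepresentable or row-space condition is needed. If $s$, $n$ and $p$ are proportional, then $R_\infty\to0$ while $R_2\asymp\sigma$. The designs of Theorem 2.7 satisfy Assumption 1 with high probability, after a constant rescaling, when $s/n$ is a small enough constant. This gives (1.3).

**Corollary 3.4.** *(Hard-Thresholding) In the setting of Theorem 3.3, let $\widehat S=\{j:|\widehat\beta_j|\ge\lambda_n\}$ with $\delta_n=o(\lambda_n)$. Uniformly over $s$-sparse vectors, with probability tending to one,*
$$\{j:|\beta_j^*|\ge2\lambda_n\}\subseteq\widehat S\subseteq\mathsf{supp}(\beta^*).$$

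Thus all coefficients above a vanishing level are found without false selections, however many smaller ones are present.

## IV. Concluding Remarks

For $p=O(n)$, the worst-case ratio $R_\infty/R_2$ under Assumption 1 with $\kappa=\kappa_0$ tends to zero if $s/p$ is bounded below. It stays bounded away from zero if $p/s$ grows as fast as some iterated logarithm. The distinction between the two norms observed by Zhang et al. (2008) therefore extends to $p>n$, but is guaranteed only at or extremely near linear sparsity.

Some cases remain open. We do not treat $p/s$ diverging more slowly than every iterated logarithm, or $p<s^3$ with $\log(n/s)=o(\log(p/s))$. The exponents in (1.3) differ by a factor $\log\log^*n$. Finally, Theorem 3.3 is an existence result that uses Gaussian errors of known variance, and we do not propose its estimator for practical use.

## V. APPENDIX

*Proof of Lemma 2.1.*
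Let $h'$ be the average of $r$ independent vectors, each equal to $\|h\|_1\mathsf{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then $h'$ is $r$-sparse and $Eh'=h$. Hence
$$\kappa^2\|h\|^2\le\kappa^2E\|h'\|^2\le E\|Ah'\|^2\le\|Ah\|^2+K^2\|h\|_1^2/r.\qquad\square$$

*Proof of Lemma 2.2.*
The density $g(x)=\frac8{3\pi}(1+x^2)^{-3}$ has fourth moment one. Fix a real even Schwartz function $w$ whose Fourier transform $\widehat w$ equals one on $[-1,1]$. For $|m|\le c_0\delta$ define
$$\pi_m=(1-\delta)\,\mathsf{Dirac}_m+\big[\delta g(x)+(1-\delta)(w(x)-w(x-m))\big]dx,$$
and set $\pi_m=\pi_0$ otherwise. Since $|w(x)-w(x-m)|\le C|m|g(x)$ for $|m|\le1$, this is a probability measure when $c_0$ is small, and (a) holds. The Fourier transforms of $\pi_m$ and $\pi_0$ agree on $[-1,1]$, so their first four moments agree.

For (b), let $k_\tau=\gamma_\tau-w*\gamma_\tau$. Up to a unimodular constant, the Fourier transform of $k_\tau'$ is $te^{-\tau^2t^2/2}(1-\widehat w(t))$, which vanishes on $[-1,1]$. For $\tau\ge1$, this function and its first six derivatives have $L^1$ norm at most $Ce^{-\tau^2/4}$. Thus $|k_\tau'|\le Ce^{-\tau^2/4}g$, and for $|m|\le c_0\delta$,
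$$|(\pi_m-\pi_0)*\gamma_\tau|(x)\le|k_\tau(x-m)-k_\tau(x)|\le Cc_0\delta e^{-\tau^2/4}g(x).$$
On the other hand, $\pi_0*\gamma_\tau\ge\delta\, g*\gamma_\tau\ge c\delta g/\tau$, by restricting the convolution to $[-1,1]$. The ratio is at most $e^{-\tau^2/5}$ when $c_0$ is small. □

*Proof of Lemma 2.3.*
Let $\tau=1/\alpha$, $\eta=e^{-\tau^2/5}$ and $u=\lceil e^{-\tau}q\rceil$. Write $\pi_m=(1-\eta)\pi_0+\eta\nu_m$. The measure $\nu_m$ is signed, but $\nu_m*\gamma_\tau$ is a probability measure by Lemma 2.2(b).

Toss independent coins with head probability $\eta$ for $j=1,\dots,q$, stopping early if $u$ heads appear. Let $R$ be the set of heads. Assign to coordinate $j$ the measure $\nu_{m_j}$ for a head, $\pi_0$ for a tail, and $\pi_{m_j}$ if its coin was not tossed. Expanding one coordinate at a time shows that the expectation of the resulting signed product measure is $\bigotimes_j\pi_{m_j}$.

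Fix the coins. Since $|R|\le u$, we have $\tau\|G_R\|\le1$, and so
$$N(0,I)=N(0,\tau^2G_RG_R^T)*N(0,I-\tau^2G_RG_R^T).$$
Push the signed product forward by $G$ and convolve it with $N(0,I)$. The first factor above replaces each $\nu_{m_j}$, $j\in R$, by $\nu_{m_j}*\gamma_\tau$. The result is therefore a probability measure, and the law of $G\xi+z$ is the average of these measures over the coins.

If $|R|<u$, this measure depends on $m$ only through $m_R$, and we call it $\Gamma_R(m_R,\cdot)$. The remaining event has probability at most $\eta q/u\le e^{\tau-\tau^2/5}\le\alpha$. On that event redefine $R=\emptyset$. □

*Proof of Proposition 2.4.*
Use Lemma 2.2 with $\delta=\varepsilon/(2k)$, so that $\vartheta=c_0\delta^2/(5K)$. Since $|H_{11}|\le1/2$, the vector
$$\tilde v=v-\frac{v_1}{1-H_{11}}(I-H)e_1$$
satisfies $B\tilde v=Bv$, $\tilde v_1=0$ and $\|\tilde v\|\le5K\|v\|$.

Start from $m^k=\vartheta^{1-k}\tilde v$. For $l=k,\dots,1$, draw $\xi^l_j\sim\pi_{m^l_j}$ independently given the past, and for $l>1$ set
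$$m^{l-1}=\vartheta\big(H\xi^l+(I-H)\zeta^l\big)$$
with a fresh standard Gaussian vector $\zeta^l$. Define
$$\xi=\xi^1,\qquad b=\sum_{l=1}^k\vartheta^{l-1}(\xi^l-m^l).$$
Because $Bm^{l-1}=\vartheta B\xi^l$, the sum telescopes to $Bb=B\xi-Bv$.

(1) Given the past, the entries of $\xi^l$ are independent and centered, with fourth moments at most one. This proves (b). It also gives $E(m_j^l)^2\le5K^2\vartheta^2\le c_0^2\delta^4$ for all $j$ and all $l<k$. At the top level $m_1^k=0$, and $\|m^k\|^2\le c_0^2\delta^4q$ if $\|v\|\le\vartheta^k\sqrt q$. By Lemma 2.2(a),
$$P(\xi_j^l\ne m_j^l)\le\delta+E(m_j^l)^2/(c_0\delta)^2.$$
Summing over $l$, and then over $j$, proves (a).

(2) Put $\alpha_1=\alpha$ and $\alpha_{l+1}=e^{-1/(5\alpha_l)}\le\alpha_l/2$. We show by downward induction that, for every $\alpha_l$-weak $G$, the law of $G\xi^l+z$ is within $\alpha_l+\dots+\alpha_k$ of a law not depending on $v$. The case $l=1$ is (c).

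The numbers $x_l=1/\alpha_l\ge100$ satisfy $x_{l+1}/10\ge e^{x_l/10}\ge x_l$. Hence $\log^*x_k\ge\log^*x_1+k-2>\log^*q$, so $e^{-x_k}q<1$. At level $k$ the set in Lemma 2.3 is therefore empty, which starts the induction.

For $l<k$, Lemma 2.3 reduces the claim, at a cost $\alpha_l$, to the corresponding claim for $m_R^l$, where $R$ is fixed and $1\le|R|<e^{-x_l}q$. If $\alpha_0$ is small then $\|H_{R,R}\|\le1/2$, so
$$\mathrm{Cov}\big(((I-H)\zeta^{l+1})_R\big)\succeq(I-H_{R,R})(I-H_{R,R})^T\succeq I/4.$$
Thus $2m_R^l/\vartheta$ is distributed as $2H_{R,\cdot}\xi^{l+1}+z$ plus independent Gaussian noise. If $|J|\le\lceil e^{-x_{l+1}}q\rceil$, then $|J|\le2e^{-x_l}q$. For small $\alpha_0$ it follows that
$$\|2H_{R,J}\|\le2K(2e^{-x_l})^{1/4}\le\alpha_{l+1}.$$
So $2H_{R,\cdot}$ is $\alpha_{l+1}$-weak, and the induction hypothesis applies. □

*Proof of Lemma 2.5.*
Write $B=Z\Sigma^{1/2}/\sqrt d$ with $Z$ standard Gaussian. The right inverse comes from the usual bound on the least singular value of $Z$. Let $Q$ be the projection onto $\ker Z$ and set
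$$H=\Sigma^{-1/2}\Big(I-\frac q{q-d}Q\Big)\Sigma^{1/2}.$$
Then $BH=B$. Since $Q$ is a uniformly random projection of rank $q-d$, concentration on the sphere and polarization give $P(|x^THy|>t)\le4e^{-c'qt^2}$ for fixed unit vectors $x,y$. The same bound holds for the Gaussian variable $x^TBy$.

Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $u$. Together they have at most $(9eq/u)^u$ points. A union bound shows that all submatrices with at most $u$ rows and columns have norm at most $C\sqrt{(u/q)\log(eq/u)}\le2C(u/q)^{1/4}$, except with probability $(eq/u)^{-u}$. These probabilities sum over $u$ to $o(1)$. □

For the next two proofs, note that $X$ conceals $\rho$ if there are two priors that give probability at least $0.9$ to the respective hypotheses, sparsity included, and under which the laws of $Y$ are within $0.1$.

*Proof of Theorem 2.6.*
Let $K\ge2$ be the constant of Lemma 2.5 for $\Sigma=I$ and $q=2d$, and put $s'=\lceil1600K^2\rceil s$. We construct $A\in\mathbb R^{n\times p}$ with column norms at most $K$ and
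$$\|Ah\|\ge\|h\|/7\quad\text{for all }s'\text{-sparse }h. \tag{5.1}$$
By Lemma 2.1, $X=\sqrt nA/K$ then satisfies Assumption 1 with $\kappa_0=1/(10K)$. It suffices to conceal a coefficient of order $\sqrt{s\log(p/s)}$ in the model with design $A$ and unit noise.

Call a matrix *regular* if its columns have norm at most $2$ and it shrinks no $s'$-sparse vector by more than a factor $2$. An $n'\times p'$ matrix with independent $N(0,1/n')$ entries is regular with probability tending to one if $n'\ge Cs'\log(ep'/s')$ (Baraniuk et al., 2008).

Steps (1)–(3) treat case (i). Put
$$r=\min(n,p)/s,\qquad\Lambda=\log r,\qquad a=\sqrt\Lambda/2,\qquad N=\lceil\sqrt r\,\rceil.$$
Then $\Lambda\ge\gamma\log(p/s)\to\infty$, and $\log^*s-\log^*\Lambda$ is bounded above.

(1) *The design.* Let $d=g\lceil s/1000\rceil$ and $q=2d$, where $g$ is a large absolute integer. We can then assume $K(s'/q)^{1/4}\le1/4$, and choose a regular $B\in\mathbb R^{d\times q}$ with the properties in Lemma 2.5. Divide the first $d$ rows into blocks of size $g$, and let $\mathcal G=\Lambda^{-2}\mathbb Z\cap[-\Lambda^3,\Lambda^3]$. The design has three kinds of columns.

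- The first $q$ columns equal $B$ on the first $d$ rows and vanish elsewhere.
- For each block and each nonzero $u\in\mathcal G^g$, there are $n_u=\lceil\|u\|_1/a\rceil$ groups of $N$ *auxiliary* columns. Each equals $u/\|u\|_1$ on that block, has a $1$ in a private row, and vanishes elsewhere.
- The remaining columns form a regular matrix $W$ on the remaining rows and vanish elsewhere.

Each block has at most $\Lambda^C$ groups. The first two kinds therefore use $O(s\Lambda^C\sqrt r)=o(\min(n,p))$ rows and columns, so $W$ exists.

To check (5.1), split an $s'$-sparse $h$ as $(h_0,h_1,h_2)$ accordingly. Let $x$ be the contribution of $h_1$ to the first $d$ rows, and let $I$ index its $s'$ largest entries in absolute value. Then $\|x_{I^c}\|\le\|x\|_1/\sqrt{s'}\le\|h_1\|$. Regularity and diffuseness give $\|(Bh_0)_{I^c}\|\ge\|h_0\|/4$. Hence $\|Bh_0+x\|\ge\|h_0\|/4-\|h_1\|$, and
$$\|h\|\le4\|Bh_0+x\|+5\|h_1\|+2\|Wh_2\|\le7\|Ah\|.$$

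(2) *The priors.* We use Proposition 2.4 twice, with $\alpha=1/\Lambda$, $\varepsilon=s/(1000q)$ and a fixed, sufficiently large $k$. Note that $\vartheta^k$ is bounded below.

Under hypothesis $i\in\{0,1\}$, draw $(b,\xi)$ for $v=i\vartheta^k\sqrt q\,e_1$. Give the first $q$ columns the coefficients $c_1a(v+b)$, where the constant $c_1>0$ satisfies $2c_1Kd\le s/1000$. Their contribution to the mean is $x=c_1aB\xi$.

Round each entry of $x+\Lambda^{-2}\zeta$ to the nearest point of $\mathcal G$, and call the result $\bar x$. In a block where $\bar x$ equals $u\ne0$, choose one column uniformly from each of the $n_u$ corresponding groups. Give it the coefficient $-\|u\|_1/n_u$, which is at most $a$ in size. These columns contribute $-\bar x$ to the first $d$ rows. Proposition 2.4(b) gives $Ex_j^4\le C\Lambda^2$. Using $(|t|-M)_+^2\le t^4/M^2$ for entries outside the range of $\mathcal G$, we get
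$$E\|x-\bar x\|^2\le Cd\Lambda^{-4}.$$

Finally, let $\mu=1/(K\Lambda)$ and $v'=\mu^{-1}B^+(x-\bar x)$. Draw $(b',\xi')$ for $v'$, and add $\mu b'$ to the first $q$ coefficients. The mean of the first $d$ observations becomes $\mu B\xi'$.

Since $E\|v'\|^2\le Cq\Lambda^{-2}$, the event $\|v'\|\le\vartheta^k\sqrt q$ has probability tending to one. At most $d/g+\|\bar x\|_1/a$ auxiliary columns are used, and $E\|\bar x\|_1/a\le2c_1Kd+o(d)$. The expected total support size on this event is thus at most $s/200$ for large $s$. Consequently, with probability at least $0.9$, the coefficient vector is $s$-sparse and its first entry is exactly $i\,c_1a\vartheta^k\sqrt q$. For $i=1$ this is at least $c\sqrt{s\log(p/s)}$.

(3) *The two laws are close.* The matrix $\mu B$ is $\alpha$-weak. Given everything drawn before $(b',\xi')$, the first $d$ observations are therefore within $2\alpha$ of a fixed law, and they are conditionally independent of the other observations. The rows of $W$ carry pure noise. Only the private rows remain.

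Given $\bar x$, the private rows of different blocks are independent. Let $Q_u$ be their law in a block with value $u$, so that $Q_0$ is standard Gaussian. An active group has $\chi^2$ divergence at most $e^{a^2}/N\le r^{-1/4}$ from the standard Gaussian law. Hence
$$\sum_u d_{TV}(Q_u,Q_0)\le\Lambda^Cr^{-1/8}\le\eta:=r^{-1/9}.$$
The measure $\min_uQ_u$ thus has mass at least $1-\eta$. We may write $Q_u=(1-\eta)Q+\eta Q_u'$ with probability measures $Q$ and $Q_u'$.

The private observations can therefore be generated from $(R,\bar x_R)$, where $R$ contains each block independently with probability $\eta$. Except with probability $\sqrt\eta$, we have $|R|\le\sqrt\eta\,d$. For such a nonempty $R$, the vector $\bar x_R$ is a function of $G\xi+\zeta_R$, where $G=c_1a\Lambda^2B_{R,\cdot}$. If $|J|\le\lceil e^{-\Lambda}q\rceil$, then $|J|\le2\sqrt\eta\,q$, and
$$\|G_J\|\le C\Lambda^3\eta^{1/8}\le1/\Lambda.$$
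So $G$ is $\alpha$-weak. By Proposition 2.4(c), the laws of all observations under the two priors are within $8\alpha+\sqrt\eta=o(1)$.

(4) *Case (ii).* Let $A$ have first row $(1,1/\sqrt{s'},\dots,1/\sqrt{s'})$ and remaining rows $(0,W)$, where $W$ has independent $N(0,1/n')$ entries and $n'=n-1$. If $W$ is regular, (5.1) holds. The column norms are at most $\sqrt5$, which we may assume is at most $K$.

Let $t$ be the largest even integer below $s$, and put $a^2=(\log p)/4$. Form $t$ disjoint groups of $N=\lfloor(p-1)/t\rfloor$ columns of $W$, and choose one column uniformly from each. Under hypothesis 1, give these columns the coefficient $-a$ and set the first coefficient to $ta/\sqrt{s'}$. Under hypothesis 0, alternate $\pm a$ across groups and set the first coefficient to zero. In both cases the first observation is pure noise.

Compare either mixture on the other rows with $N(0,(1+ta^2/n')I)$. Two independent draws overlap in $O\sim\mathrm{Bin}(t,1/N)$ columns. Gaussian integration, row by row, gives
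$$E_W(1+\chi^2)=E\Big(1-\frac{a^2O}{n'+ta^2}\Big)^{-n'}\le Ee^{a^2O}\le\exp(te^{a^2}/N)\to1.$$
Hence some regular $W$ makes the two mixtures $o(1)$ apart. Since $ta/\sqrt{s'}\asymp\sqrt{s\log p}$, the proof is complete. □

*Proof of Theorem 2.7.*
Work on the event of Lemma 2.5 for $B=X/\sqrt n$. Apply Proposition 2.4 with $\alpha=\alpha_0$, $\varepsilon=s/(100p)$, $k=3+\log^*p$ and $v=i\vartheta^k\sqrt p\,e_1$, for $i\in\{0,1\}$. Set
$$\beta^*=\frac{\sigma\alpha}{K\sqrt n}(v+b).$$
Then $Y/\sigma=(\alpha/K)B\xi+z$, and $(\alpha/K)B$ is $\alpha$-weak. The two laws of $Y$ are thus within $4\alpha\le0.04$. With probability at least $0.98$, the vector $\beta^*$ is $s$-sparse and $\beta_1^*=i\rho$, where $\rho=\sigma\alpha K^{-1}\vartheta^k\sqrt{p/n}$. The result follows from $\vartheta\ge c'/k^2$. □

*Proof of Lemma 3.1.*
Let $S=\mathsf{supp}(b)$ and $\Delta(h)=\|h_{S^c}\|_1-\|h_S\|_1$. If $\|h_{S^c}\|_1>3\|h_S\|_1$, then $\|h\|_1\le2\Delta(h)$. Assumption 1 and Lemma 2.1 therefore give
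$$\|h\|\le C\big(\|Ah\|+\Delta(h)_+/\sqrt p\big)\quad\text{for all }h.$$
Define
$$|h|_*^2=h^T(A^TA+I)^{-1}A^TAh=\min_g\big\{\|A(h-g)\|^2+\|g\|^2\big\}.$$
Apply the previous inequality to $h-g$ with the minimizing $g$. Since $\Delta/\sqrt p$ is $1$-Lipschitz, we obtain
$$\|h\|\le C\big(|h|_*+\Delta(h)_+/\sqrt p\big). \tag{5.2}$$

Iteration (3.1) is the unit-step proximal gradient method for $F(x)=\frac12|x-b|_*^2+\lambda\|x\|_1$, whose smooth part has a $1$-Lipschitz gradient. By Lemma 2.3 of Beck and Teboulle (2009),
$$2(F(b^{i+1})-F(x))\le\|b^i-x\|^2-\|b^{i+1}-x\|^2\quad\text{for all }x.$$
Taking $x=b^i$ shows that $F(b^i)$ is nonincreasing. Taking $x=b$ and summing shows that $h=b^N-b$ satisfies $\frac12|h|_*^2+\lambda\Delta(h)\le r^2/(2N)$. Hence
$$\Delta(h)_+/\sqrt p\le r/(2\sqrt N),\qquad|h|_*^2\le r^2/N+2r\|h\|/\sqrt N.$$
Substitution in (5.2) gives $\|h\|\le Cr/\sqrt N$. Choose $N\ge4C^2$. □

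*Proof of Lemma 3.2.*
Call a number *tame* if it depends only on $L,v,\eta$ and is bounded by an absolute number of exponentials applied to $\max(L,v,1/\eta)$. We need a tame $L'$.

(1) *Polynomial approximation.* Convolve $\phi$ with a rescaled copy of the density proportional to $(\sin(x/4)/x)^4$. This gives $\psi$ with $|\psi-\phi|\le\eta$, such that $|\psi'|\le1$ and $\psi'$ has spectrum in $[-\Omega,\Omega]$, where $\Omega=C/\eta\ge1$. Bernstein's inequality gives $|\psi^{(i)}|\le\Omega^{i-1}$ for $i\ge1$. Put
$$Q(u,x)=\sum_{i=0}^D\psi^{(i)}(u)(x-u)^i/i!.$$

Fix $j$ and $\theta$, and let $m=P_{4v}G_j(\theta)$. Define
$$U=P_{2v}G_j(\theta+\sqrt{2v}\,\zeta),\qquad V_t=P_{4v-t}G_j(\theta+\sqrt t\,z),\quad0\le t\le4v.$$
These variables have mean $m$, and $V_0=m$. By Gaussian concentration, their centered $L^i$ norms are at most $CL\sqrt{vi}$. Let $f(t)=EQ(U,V_t)$. Taylor's theorem gives
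$$|f(0)-\psi(m)|\le\big(C\Omega L\sqrt{v/D}\big)^{D+1}\le\eta$$
for a tame integer $D\ge2$.

(2) *Analyticity.* Fix $t\le3v$ and put $\tau=4v-t\ge v$. Given $z$ and $U$, expand the function $z'\mapsto G_j(\theta+\sqrt t z+\sqrt\tau z')-U$ in Hermite components as $g=\sum_lg_l$. By Mehler's formula, $V_{t+r^2\tau}-U$ may be represented as $\sum_lr^lg_l(z')$ for $0\le r\le1$.

Hypercontractivity states that $\|g_l\|_{L^D}\le(D-1)^{l/2}\|g_l\|_{L^2}$ (Janson, 1997, Theorem 5.10). For complex $|r|\le1/(2\sqrt D)$, the series therefore converges in $L^D$ and has norm at most $2\|g\|_{L^2}$. Its first $D$ moments are holomorphic in $r$. They are also even in $r$, by the symmetry $z'\mapsto-z'$.

Now average over $z$ and $U$, using the moment bounds in (1). To the right of $t$, the function $f-E\psi(U)$ agrees with a function that is holomorphic on the disc of radius $v/(4D)$ about $t$ and is bounded there by a tame $M\ge1$. As $t$ was arbitrary, $f$ is smooth on $[0,3v]$, and Cauchy's estimate gives
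$$|f^{(N)}(t)|\le M\,N!\,(4D/v)^N,\qquad0\le t\le3v,\quad N\ge1. \tag{5.3}$$

(3) *Extrapolation.* Let $h=v/(16D)$. For $t<2v$, interpolate $f$ at the $N$ nodes $t+h(1+i/N)$, $1\le i\le N$. By (5.3), the interpolant evaluated at $t$ has error at most $M2^{-N}$. The absolute values of its Lagrange weights sum to at most $(2N)^N$.

Start from a unit mass at $0$, and repeatedly replace every atom in $[0,2v)$ by these weighted nodes. After $32D$ stages we have a finitely supported signed measure $\nu$ on $[2v,3v]$. If the total variation before stage $i$ is $W_i\ge1$, use $N_i=\lceil\log_2(32DMW_i/\eta)\rceil$ nodes at that stage. Then
$$\Big|f(0)-\int f\,d\nu\Big|\le\eta.$$
Moreover $N_{i+1}\le N_i+N_i\log_2(2N_i)+1\le N_i^3$, so the total variation $\|\nu\|$ is tame. The measure $\nu$ does not depend on $j$ or $\theta$.

(4) *The map $G'$.* Define $\widetilde Q$ by truncating $x-u$ to $[-T,T]$ in the formula for $Q$. By the moment bounds, $E|Q(U,V_t)-\widetilde Q(U,V_t)|\le M'/T$ for a tame $M'$. Take $T=M'\|\nu\|/\eta$. Then $\widetilde Q$ has a tame Lipschitz constant on $\mathbb R^2$. With independent standard Gaussian vectors $w,w'$, set
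$$G'_j(y)=E\int\widetilde Q\Big(P_{2v}G_j(y+\sqrt v\,w),\ P_{4v-t}G_j\big(y-\sqrt v\,w+\sqrt{t-2v}\,w'\big)\Big)\,\nu(dt).$$
If $y\sim N(\theta,vI)$, the vectors $y\pm\sqrt v\,w$ are independent with law $N(\theta,2vI)$. The two arguments of $\widetilde Q$ then have the law of $(U,V_t)$. Adding the errors of smoothing, Taylor expansion, extrapolation and truncation gives $|P_vG'_j(\theta)-\phi(m)|\le4\eta$.

As vectors indexed by $j$, both arguments are $L$-Lipschitz in $y$. Hence $L'=2L\|\nu\|\mathrm{Lip}(\widetilde Q)$ is a tame Lipschitz constant for $G'$. □

*Proof of Theorem 3.3.*
Add and subtract an independent standard Gaussian vector to obtain independent $y',y''\sim N(\theta,2I)$. Let $b^0$ minimize $\|y'-Ax\|$ over $s$-sparse $x$. Assumption 1 applies to $2s$-sparse vectors, so $\|b^0-b\|\le2\kappa^{-1}\|\Pi(y'-\theta)\|$, where $\Pi$ projects onto the range of $A$. Thus $E(\|b^0-b\|-r_0)_+^2\le C$ for $r_0=C\sqrt p$. This already proves the theorem for bounded $p$.

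Let $k$ be a positive multiple of the integer $N$ in Lemma 3.1. Run (3.1) for $k$ steps from $b^0$, starting with $\lambda=r_0/\sqrt{Np}$ and halving $\lambda$ every $N$ steps. Each step has the form $x\mapsto\mathsf{soft}_\lambda(Mx+J\theta)$, where $M=(A^TA+I)^{-1}$ and $J=MA^T$ have norm at most one. The steps are therefore nonexpansive in $x$. Comparing with the iteration started at the projection of $b^0$ onto the ball of radius $r_0$ about $b$, we get
$$\|b^k-b\|\le2^{-k/N}r_0+(\|b^0-b\|-r_0)_+. \tag{5.4}$$

Condition on $y'$, and set $v_i=2\cdot4^{k-i}$, $\eta=2^{-k}$ and $G^0\equiv b^0$. Obtain $G^{i+1}$ by applying Lemma 3.2 to the map $y\mapsto MG^i(y)+Jy$, with $v=v_{i+1}$ and the soft-thresholding function of step $i$. Each step adds at most $4\eta\sqrt p$ to the Euclidean distance between $P_{v_i}G^i(\theta)$ and $b^i$. Hence
$$\|P_2G^k(\theta)-b^k\|\le4k2^{-k}\sqrt p. \tag{5.5}$$

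The map $G^k$ has a Lipschitz constant $L_k$ with $\log^*L_k\le Ck$, whatever the value of $b^0$. For large $p$ we may therefore take $k\asymp\log^*p$ with $L_k\le\log p$. Gaussian concentration and a union bound give
$$E\big[\|G^k(y'')-P_2G^k(\theta)\|_\infty^2\,\big|\,y'\big]\le C(\log p)^3. \tag{5.6}$$
By (5.4)–(5.6), the root mean square $\ell_\infty$ error of $G^k(y'')$ is at most $C\sqrt p\exp(-c\log^*p)$. Since $s\le p\le Ks$, the estimator $\widehat\beta=\sigma G^k(y'')/\sqrt n$ satisfies (3.2). Averaging over the added Gaussian vector removes the randomization without increasing the risk. □

*Proof of Corollary 3.4.*
Both inclusions hold when $\|\widehat\beta-\beta^*\|_\infty<\lambda_n$. By (3.2), this fails with probability at most $\delta_n^2/\lambda_n^2$. □
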